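\documentclass{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\Cp}{\mathbb{C}_+}
\newcommand{\RH}{\mathscr{RH}_\infty}
\newcommand{\Pl}{\mathscr{P}}
\newcommand{\wb}{\omega_{\mathrm{bw}}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\begin{document}

\title{Sharp Limits for Heterogeneous Predecessor Following under Bandwidth Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pates showed that heterogeneous control laws can keep the head-to-tail gain of a predecessor following platoon of $m$th order integrators arbitrarily close to 1, whatever its length $n$. We show that the H-infinity norm of the entire $n\times n$ sensitivity function can simultaneously be kept at or below any $\Gamma>1$. The design obeys a common bandwidth limit, and tolerates unknown stable vehicle dynamics of uniformly bounded size, including right half-plane zeros. Its gain from load disturbances to spacing errors is $O(n^\beta)$, where
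\[
\beta=\frac{m\pi}{2\arccos(1/\Gamma)}-1.
\]
This order is optimal among linear time-invariant predecessor following designs with the same sensitivity bound and bandwidth limit. The proof rests on a fractional version of the complementary sensitivity integral. If $m\geq2$ and the sensitivity bound is replaced by a head-to-tail gain of at most $1+\varepsilon\leq2$, the optimal average load disturbance gain of the individual loops has order $(n/\varepsilon)^{m-1}$, and is attained by explicit control laws of order $m$.
\end{abstract}

\section*{Notation}

We write $\Cp$ for the closed right half-plane and $\RH$ for the real-rational functions that are bounded on it. Fractional powers take their principal values. For $1\leq r\leq\infty$, $\norm{\cdot}_r$ is the vector $r$-norm or the matrix norm it induces. For a stable transfer matrix $G$ we put
\[
\norm{G}_{\infty,r}=\sup_{\re s>0}\norm{G(s)}_r.
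\]
The H-infinity norm is the case $r=2$, and for scalar functions we just write $\norm{G}_\infty$. A proper real-rational $c$ internally stabilises $p$ when $1/(1+pc)$, $p/(1+pc)$ and $c/(1+pc)$ belong to $\RH$.

\section{Introduction}

A platoon in which every vehicle reacts only to the gap in front of it is a basic test case for large-scale control. If the vehicles have two or more integrators and share one linear control law, disturbances at some frequency grow exponentially along the string \cite{SPH04}. One way around this is to let the control laws differ.

Khatir and Davison \cite{KD04} did so with gains that increase linearly along the platoon, and this growth can be reduced if the vehicles communicate \cite{QLW26}. Mistuning also improves the stability margin of bidirectional platoons \cite{BMH09}. On the negative side, Middleton and Braslavsky \cite{MB10} showed that heterogeneous strings remain string unstable under uniform requirements on their low and high frequency behaviour. Farnam and Sarlette \cite{FS18} gave a broad impossibility result for disturbances acting on all the vehicles, and Pates and Yamamoto \cite{PY18} derived limits on one entry of the sensitivity function of a homogeneous bidirectional string.

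The closest work to ours is that of Pates \cite[Theorem 1]{Pat24}. He proved that for vehicles $s^{-m}$ the gain from the leader to the last vehicle can be held below $1+\varepsilon$ for all platoon lengths, with no loop amplifying above a prescribed frequency. His control laws are copies of one design on geometrically separated time scales, so that their peaks never overlap. That theorem concerns a single scalar transfer function. In the same design, the norm of the matrix sensitivity function is unbounded in the platoon length, and the response to load disturbances grows exponentially (see Remark~\ref{rem:pates}). We show that the first defect can be removed, and determine how much of the second must remain when the bandwidth is limited.

Section~\ref{sec:prob} describes the vehicle models and the bandwidth limit. In Section~\ref{sec:upper} we prove our main result, Theorem~\ref{thm:upper}. It retains the conclusion of \cite[Theorem 1]{Pat24}, for a class of uncertain and possibly non-minimum phase vehicles, and also bounds the matrix sensitivity function by any $\Gamma>1$ with only polynomial growth in the load disturbance gain. In Section~\ref{sec:lower}, Theorem~\ref{thm:lower} shows that this growth rate is optimal for every $\Gamma$ among linear predecessor following designs that meet the bandwidth limit. Section~\ref{sec:fixed} returns to the scalar criterion of \cite{Pat24}, and finds the optimal rate there for $m\geq2$ using control laws of fixed order.

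\section{Problem formulation}\label{sec:prob}

We study the predecessor following model of \cite{Pat24}, with a load disturbance $w$ added:
\[
y=P_n(u+w),\qquad e=X_ny+d,\qquad u=-C_ne.
\]
Here $P_n=\diag(p_1,\ldots,p_n)$ contains the vehicle dynamics, $C_n=\diag(c_1,\ldots,c_n)$ contains the control laws, and $(X_ny)_k=y_k-y_{k-1}$ with $y_0=0$. The spacing errors are $e=\Sigma_nd+\Pi_nw$, where
\[
\Sigma_n=(I+X_nP_nC_n)^{-1}\quad\text{and}\quad\Pi_n=\Sigma_nX_nP_n.
\]
We call $\Sigma_n$ the sensitivity function of the platoon. For the individual loops, put
\[
S_k=\frac{1}{1+p_kc_k},\qquad T_k=1-S_k,\qquad D_k=\norm{p_kS_k}_\infty.
\]
When $w=0$, the signals $x_k=d_k-y_{k-1}$ satisfy
\begin{equation}\label{eq:rec}
x_1=d_1,\qquad x_{k+1}=T_kx_k+d_{k+1},\qquad e_k=S_kx_k.
\end{equation}
Thus $\Sigma_n$ is lower triangular, with
\begin{equation}\label{eq:entries}
(\Sigma_n)_{ki}=S_k\prod_{l=i}^{k-1}T_l\qquad(i\leq k),
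\end{equation}
and the transfer function from $d_i$ to $y_n$ is $-T_i\cdots T_n$. The diagonal entries of $\Pi_n$ are the functions $p_kS_k$, so $\norm{\Pi_n}_{\infty,r}\geq\max_{k\leq n}D_k$.

Fix an integer $m\geq1$ and real numbers $\kappa>0$, $\wb>0$ and $0<\eta<1$. They enter through two definitions.
\begin{enumerate}
\item The \textit{vehicle class} $\Pl$ consists of all $p=s^{-m}q$ with $q\in\RH$ and
\begin{equation}\label{eq:class}
\abs{q(s)-1}\leq\kappa\abs{s}\quad\text{for all }s\in\Cp.
\end{equation}
Every stable $q$ with $q(0)=1$ satisfies this for some $\kappa$, wherever its zeros lie.
\item A control law $c_k$ is \textit{admissible} for $p_k$ if it internally stabilises $p_k$ and
\begin{equation}\label{eq:bw}
\abs{T_k(j\omega)}\leq\eta\quad\text{for all }\omega\geq\wb.
\end{equation}
\end{enumerate}
The constraint in \cite{Pat24} is \eqref{eq:bw} with $\eta=1$. That version does not limit the crossover frequency: for $p_k=1/s$ it is met by every positive constant gain. Taking $\eta<1$ makes our constructions stronger, and is needed for our lower bounds.

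Both constructions use a change of time scale. Given $\delta>0$, let $\omega_c=\delta\min\{1/\kappa,\wb\}$, and replace $p_k(s)$ by $\omega_c^mp_k(\omega_cs)$ and $c_k(s)$ by $\omega_c^{-m}c_k(\omega_cs)$. This preserves the norms of $\Sigma_n$ and $T_i\cdots T_n$, and multiplies those of $\Pi_n$, $p_kS_k$ and $c_k$ by constants. When constructing control laws it therefore suffices to treat
\begin{equation}\label{eq:scale}
\kappa=\delta,\qquad\wb=1/\delta,
\end{equation}
for one value of $\delta\in(0,1/2)$, which we may take as small as we wish.

\section{Results}

\subsection{Bounding the sensitivity function}\label{sec:upper}

To see what is required, suppose first that all the loops are equal. At a frequency where $\abs{T}<1$, the absolute row and column sums of \eqref{eq:entries} are at most $\abs{S}/(1-\abs{T})$. They are therefore at most $\Gamma$ if
\begin{equation}\label{eq:stolz}
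\abs{T}+\abs{1-T}/\Gamma\leq1.
\end{equation}
Given $\Gamma>1$, define
\begin{equation}\label{eq:par}
\theta=\frac1\Gamma,\qquad\psi=\arccos\theta,\qquad\alpha=\frac{2\psi}{\pi}\in(0,1),\qquad\beta=\frac m\alpha-1.
\end{equation}
Bode's constant phase loop gain $s^{-\alpha}$ \cite{Bod45} satisfies \eqref{eq:stolz} throughout $\Cp$. The set \eqref{eq:stolz} is a Stolz domain, and its link with fractional powers is familiar from the theory of Ritt operators \cite{Dun08,GT15}. Our loops must instead contain $m$ integrators. The plan is to let the $k$th loop imitate $s^{-\alpha}$ down to a frequency of order $k^{-1/\alpha}$. As in \cite{Pat24}, the peaks move to lower frequencies along the platoon, but here they overlap heavily and we control their sum.

\begin{theorem}\label{thm:upper}
Let $\Gamma>1$ and $\varepsilon>0$, and let $\beta$ be given by \eqref{eq:par}. There are control laws $c_1,c_2,\ldots\in\RH$ with $\sup_k\norm{c_k}_\infty<\infty$, and a constant $K_0$, with the following property. For every choice of $p_1,p_2,\ldots\in\Pl$, each $c_k$ is admissible for $p_k$, and
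\[
\norm{\prod_{k=i}^nT_k}_\infty\leq1+\varepsilon,\qquad
\norm{\Sigma_n}_{\infty,r}\leq\Gamma,\qquad
\norm{\Pi_n}_{\infty,r}\leq K_0n^\beta
\]
for all integers $1\leq i\leq n$ and all $1\leq r\leq\infty$.
\end{theorem}

\begin{proof}
Assume \eqref{eq:scale}. The letter $K$ and the notation $O(\cdot)$ stand for constants that depend only on $m$, $\Gamma$ and $\eta$. In particular they do not depend on $\delta$, which will be decreased finitely many times in terms of $m$, $\Gamma$, $\eta$ and $\varepsilon$. We work at a fixed $s\in\Cp\setminus\{0\}$ and write $\rho=\abs{s}$. By Schur's test, $\norm{\Sigma_n(s)}_r\leq\Gamma$ holds for all $r$ once the absolute row and column sums are at most $\Gamma$.

\textit{Part I: The control laws.} Let $\tau_k=k^{-1/\alpha}$ and
\[
g_k=s^{\alpha/2}(s+\tau_k)^{\alpha/2},\qquad
f_k=\frac{(s+\delta\tau_k)^{\alpha/2}(s+\tau_k)^{\alpha/2}}{(1+\delta s)^\alpha}.
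\]
The function $f_k$ is analytic for $\re s>0$, real for $s>0$, and continuous and nonzero on $\Cp\cup\{\infty\}$. Since polynomials are dense in the disc algebra, $1/f_k$ is a uniform limit on $\Cp$ of real polynomials in $(1-s)/(1+s)$. We may therefore choose $h_k\in\RH$ with $\abs{h_kf_k-1}\leq\delta\tau_k$ on $\Cp$. Set
\begin{equation}\label{eq:c}
c_k=\frac{(s+\delta\tau_k)^m}{(1+\delta s)^{m+1}}\,h_k.
\end{equation}
The inverse loop gain $\ell_k=1/(p_kc_k)$ is then
\begin{equation}\label{eq:ell}
\ell_k=g_k\cdot\left(1+\frac{\delta\tau_k}{s}\right)^{\alpha/2-m}\cdot\frac{(1+\delta s)^{m+1-\alpha}}{q_kh_kf_k}.
\end{equation}
Note that $T_k=1/(1+\ell_k)$, $S_k=\ell_kT_k$ and $\abs{g_k}\geq\rho^\alpha$.

\textit{Part II: High frequencies.} We have $\abs{q_k}\leq1+\delta\rho\leq\sqrt2\abs{1+\delta s}$. So for $\rho\geq1$, \eqref{eq:ell} gives $\abs{p_kc_k}\leq2^{m+2}\rho^{-\alpha}$. Fix $R\geq1$, independent of $\delta$, so large that $\lambda=2^{m+2}R^{-\alpha}$ satisfies
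\[
\lambda<\frac12,\qquad\frac{\lambda}{1-\lambda}\leq\eta,\qquad\frac{1}{1-2\lambda}\leq\Gamma.
\]
If $\rho\geq R$, then $\abs{T_k}\leq\lambda/(1-\lambda)\leq\eta$ and $\abs{S_k}\leq1/(1-\lambda)$. Summing a geometric series in \eqref{eq:entries} bounds the absolute row and column sums by $1/(1-2\lambda)\leq\Gamma$. Taking $\delta\leq1/(2R)$ also gives \eqref{eq:bw}. In Parts III and IV we assume that $\rho\leq R$.

\textit{Part III: The individual loops at low frequencies.} Put
\[
v_k=\min\{1,\rho+\tau_k/\rho\}.
\]
We first claim that there is an $a\in(0,1]$, depending only on $\Gamma$ and $R$, such that
\begin{equation}\label{eq:slack}
E_k:=\abs{1+g_k}-1-\theta\abs{g_k}\geq3av_k\abs{g_k}.
\end{equation}
Let $t=\tau_k/(\rho+\tau_k)$. Since $\cos\arg(s+\tau_k)\geq t$, we have $\abs{\arg(s+\tau_k)}\leq\pi/2-t$, and so $\abs{\arg g_k}\leq\psi(1-t/\pi)$. Using $\abs{1+g_k}\geq1+\re g_k$ and the concavity of the cosine on $[0,\psi]$ gives
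\[
E_k\geq\frac{(1-\theta)t}{\pi}\abs{g_k}\geq\frac{1-\theta}{2\pi}\min\{1,\tau_k/\rho\}\abs{g_k}.
\]
Also $\abs{1+g_k}^2\geq(1+\theta\abs{g_k})^2+(1-\theta^2)\abs{g_k}^2$ and $\rho/R\leq\abs{g_k}\leq R+1$. Hence
\[
E_k\geq\frac{(1-\theta^2)\abs{g_k}^2}{2+2\abs{g_k}}\geq\frac{1-\theta^2}{R(2R+4)}\,\rho\abs{g_k}.
\]
Averaging these two bounds proves \eqref{eq:slack}.

Next we compare $\ell_k$ with $g_k$. Since $\rho\leq Rv_k$ and $\tau_k\leq v_k$, the last factor in \eqref{eq:ell} is $1+O(\delta v_k)$. The middle factor has modulus at most 1. So for every $k$,
\begin{equation}\label{eq:mod}
\abs{\ell_k}\leq(1+K\delta v_k)\abs{g_k}.
\end{equation}
Let $N=\rho^{-\alpha}$. Call an index $k$ \textit{early} if $k<\delta^{\alpha/2}N$, and \textit{late} otherwise. A late index has $\tau_k/\rho\leq\delta^{-1/2}$, and therefore $\delta\tau_k/\rho\leq\sqrt\delta\,v_k$. The middle factor in \eqref{eq:ell} is then $1+O(\sqrt\delta\,v_k)$, so
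\begin{equation}\label{eq:close}
\abs{\ell_k-g_k}\leq K\sqrt\delta\,v_k\abs{g_k}\qquad\text{for late }k.
\end{equation}

Now define
\[
b_k=(\theta+av_k)\abs{g_k},\qquad\mu_k=(1+b_k)\abs{T_k},
\]
and note that $b_k\leq2\abs{g_k}\leq2R+2$. For small $\delta$, \eqref{eq:slack} and \eqref{eq:close} show that late indices satisfy $\abs{1+\ell_k}\geq1+b_k+av_k\abs{g_k}$. With $a'=a/(2R+3)$, this gives
\begin{equation}\label{eq:late}
\mu_k\leq\frac{1}{1+a'v_k\abs{g_k}}\leq1\qquad\text{for late }k.
\end{equation}
An early index has $\rho\leq\tau_k$, so $\abs{g_k}\leq2(Nk)^{-1/2}$. Summing,
\[
\sum_{k\text{ early}}\abs{g_k}\leq4\delta^{\alpha/4}.
\]
For small $\delta$, \eqref{eq:mod} shows that these indices satisfy $\mu_k\leq(1+2\abs{g_k})/(1-2\abs{g_k})$. Together with \eqref{eq:late}, this implies that
\begin{equation}\label{eq:prod}
\prod_{k\in J}\abs{T_k}\leq\prod_{k\in J}\mu_k\leq1+K\delta^{\alpha/4}
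\end{equation}
for every finite set of indices $J$. For small $\delta$ the right-hand side is at most $1+\varepsilon$.

\textit{Part IV: The sensitivity function at low frequencies.} Let $B$ be the lower triangular $n\times n$ matrix with entries
\[
B_{ki}=b_k\pi_{i,k},\qquad\text{where}\quad\pi_{i,k}=\prod_{l=i}^k\frac{1}{1+b_l}.
\]
Since $B_{ki}=\pi_{i,k-1}-\pi_{i,k}$, its column sums are at most 1. Both $v_k$ and $\abs{g_k}$ are non-increasing in $k$, and hence so is $b_k$. Thus $B_{ki}\leq b_i\pi_{i,k}=\pi_{i+1,k}-\pi_{i,k}$, and the row sums are at most 1 as well. It is now enough to show that for $i\leq k$ the ratio
\begin{equation}\label{eq:ratio}
\frac{\abs{(\Sigma_n)_{ki}}}{\Gamma B_{ki}}=\frac{\abs{\ell_k}}{\Gamma b_k}\prod_{l=i}^k\mu_l
\end{equation}
is at most 1. By \eqref{eq:mod}, for small $\delta$,
\[
\frac{\abs{\ell_k}}{\Gamma b_k}\leq\frac{1+K\delta v_k}{1+av_k}\leq1.
\]
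There are three cases.
\begin{enumerate}
\item[a)] If $i$ is late, then so is every $l\geq i$, and \eqref{eq:late} bounds \eqref{eq:ratio} by 1.
\item[b)] If $i$ is early and $k\leq N$, then $\tau_k\geq\rho$ and $v_k=1$. By \eqref{eq:prod}, the ratio is at most $(1+K\delta)(1+K\delta^{\alpha/4})/(1+a)$.
\item[c)] Suppose that $i$ is early and $k>N$. We may assume that $\delta^{\alpha/2}\leq1/4$, so that $1\leq i<N/4$. There are then at least $N/4$ integers $l\in[N/2,N]$. Each is late, lies between $i$ and $k$, and has $v_l=1$ and $\abs{g_l}\geq1/N$. By \eqref{eq:late} they contribute a factor of at most $(1+a'/N)^{-N/4}\leq(1+a'/4)^{-1}$. Applying \eqref{eq:prod} to the other indices bounds the ratio by $(1+K\delta^{\alpha/4})/(1+a'/4)$.
\end{enumerate}
Since $a$, $a'$ and $K$ do not depend on $\delta$, the bounds in b) and c) are at most 1 for small $\delta$. We now fix $\delta$. In view of Part II, the first two inequalities of the theorem hold at every $s\in\Cp\setminus\{0\}$.

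\textit{Part V: Load disturbances and internal stability.} On $\Cp$,
\[
\abs{s+\delta\tau_k}\leq\abs{s+\tau_k}\leq\delta^{-1}\abs{s+\delta\tau_k}
\quad\text{and}\quad
\abs{s+\delta\tau_k}\leq\delta^{-1}\abs{1+\delta s}.
\]
It follows from \eqref{eq:c} that $\norm{c_k}_\infty\leq2\delta^{-m}$, and that for $\rho\leq1$,
\[
\abs{1/c_k}\leq2^{m+2}\delta^{-\alpha/2}\abs{s+\delta\tau_k}^{\alpha-m}\leq2^{m+2}\delta^{-m}k^\beta.
\]
Since $\Pi_n=(I-\Sigma_n)C_n^{-1}$, we obtain $\norm{\Pi_n(s)}_r\leq(1+\Gamma)2^{m+2}\delta^{-m}n^\beta$ for $\rho\leq1$. For $\rho\geq1$ we have $\abs{p_k}\leq2$, and so $\norm{\Pi_n(s)}_r\leq4\Gamma$. This proves the third inequality. Finally, the rational functions $S_k$, $c_kS_k$ and $p_kS_k$ have all been bounded on $\Cp\setminus\{0\}$, so $c_k$ internally stabilises $p_k$.
\end{proof}

\begin{remark}\label{rem:pates}
Since $T_k(0)=1$, the first inequality with $p_k=s^{-m}$ and $i=1$ recovers \cite[Theorem 1]{Pat24}. The design used there satisfies neither of the other two. It has $T_k(s)=T(\zeta^ks)$ for a fixed $T=1-S$ and some $\zeta>1$, so $D_k$ is proportional to $\zeta^{mk}$. Moreover, at $s=j\omega_0\zeta^{-n}$ the entries in the last row of $\Sigma_n$ are $S(j\omega_0)\prod_{l=1}^{n-i}T(j\omega_0\zeta^{-l})$. For a small fixed $\omega_0>0$ these are uniformly bounded away from zero, so $\norm{\Sigma_n}_{\infty,2}$ grows at least like $\sqrt n$.
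\end{remark}

\begin{remark}
The case of right half-plane zeros and poles is left open in \cite[Remark 1]{Pat24}. Theorem~\ref{thm:upper} shows that within $\Pl$, such zeros neither raise the infimal value above 1 nor require more bandwidth. Its proof uses only the analyticity of $q_k$ and \eqref{eq:class} to bound the closed loop, so it also covers uniformly bounded delays. In contrast, suppose that all the vehicles share a pole $z$ with $\re z>0$. Then $G=T_1\cdots T_n$ has $G(z)=1$, and \eqref{eq:bw} with the Poisson inequality gives $0\leq\chi n\ln\eta+(1-\chi)\ln\norm{G}_\infty$. Here $\chi\in(0,1)$ is the harmonic measure at $z$ of $\{j\omega:\abs{\omega}\geq\wb\}$. So for $\eta<1$ exponential growth is unavoidable.
\end{remark}

\subsection{A matching fundamental limitation}\label{sec:lower}

The exponent $\beta$ arose from one particular loop shape. The next theorem shows that no other choice improves on it, even if the vehicles and the length of the platoon are known in advance.

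\begin{theorem}\label{thm:lower}
Let $\Gamma>1$, and let $\beta$ be given by \eqref{eq:par}. There is an $a_0>0$, depending only on $m$, $\kappa$, $\wb$, $\eta$ and $\Gamma$, with the following property. If $p_1,\ldots,p_n\in\Pl$, each $c_k$ is admissible for $p_k$, and $\norm{\Sigma_n}_{\infty,r}\leq\Gamma$ for some $1\leq r\leq\infty$, then
\[
\norm{\Pi_n}_{\infty,r}\geq\frac1n\sum_{k=1}^nD_k\geq a_0n^\beta-1.
\]
\end{theorem}

The proof uses two lemmas about the quantity $\abs{T}+\theta\abs{S}$ in \eqref{eq:stolz}. The first says that a bound on $\Sigma_n$ prevents it from exceeding 1 by much, on average along the platoon.

\begin{lemma}\label{lem:avg}
Suppose that at some frequency $\norm{\Sigma_n(j\omega)}_r\leq\Gamma$. Then at that frequency
\[
\sum_{k=1}^n\frac kn\ln\left(\abs{T_k}+\theta\abs{S_k}\right)\leq K_\Gamma\ln(1+A),\qquad\text{where}\quad A=\sum_{k=1}^n\abs{S_k}
\]
and $K_\Gamma$ depends only on $\Gamma$.
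\end{lemma}

\begin{proof}
Call the left-hand side $H$. Since $\abs{T_k}\leq1+\abs{S_k}$, we have $H\leq2A$, which suffices if $A\leq1$.

For $A\geq1$, let $t=1/(2+A)$, $\theta'=(1-t)\theta$ and $\gamma_k=\abs{T_k}+\theta'\abs{S_k}$. We choose a complex input to \eqref{eq:rec} recursively. Put $d_1=1$. For $k=1,\ldots,n$, give $d_{k+1}$ the modulus $1+\theta'\abs{e_k}$ and the argument of $T_kx_k$ (any argument if $T_kx_k=0$). Then $\abs{x_{k+1}}=\gamma_k\abs{x_k}+1$, and so
\begin{equation}\label{eq:x}
\abs{x_{n+1}}=1+\sum_{i=1}^n\prod_{k=i}^n\gamma_k.
\end{equation}
The vector $d=(d_1,\ldots,d_n)$ satisfies $\norm{d}_r\leq n^{1/r}+\theta'\norm{e}_r$, while $\norm{e}_r\leq\Gamma\norm{d}_r$. Hence $\norm{e}_r\leq\Gamma n^{1/r}/t$, and $\norm{e}_1\leq\Gamma n/t$ by H\"older's inequality. From $\gamma_k\leq1+2\abs{S_k}$ we get $\abs{x_{k+1}}\leq\abs{x_k}+2\abs{e_k}+1$, and therefore
\[
\abs{x_{n+1}}\leq1+n+2\Gamma n/t.
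\]
Applying the arithmetic--geometric mean inequality to the sum in \eqref{eq:x} now gives
\[
\sum_{k=1}^n\frac kn\ln\gamma_k\leq\ln(1+2\Gamma/t).
\]
Finally, $\abs{T_k}+\abs{S_k}\geq1$ implies that $\gamma_k\geq\theta/2$. So $\ln(\abs{T_k}+\theta\abs{S_k})\leq\ln\gamma_k+2t\abs{S_k}$, and
\[
H\leq2+\ln\left(1+2\Gamma(2+A)\right).
\]
For $A\geq1$ this is at most a constant multiple of $\ln(1+A)$.
\end{proof}

The second lemma says that the same quantity cannot be less than 1 on average over frequency. It is a fractional counterpart of Middleton's integral \cite{Mid91}, which formally corresponds to $\alpha=1$ and $\theta=0$.

\begin{lemma}\label{lem:bode}
Let $0<\alpha<1$ and $\theta=\cos(\pi\alpha/2)$. If $T\in\RH$, $T(0)=1$ and $S=1-T$, then
\begin{equation}\label{eq:bode}
\int_0^\infty\ln\left(\abs{T(j\omega)}+\theta\abs{S(j\omega)}\right)\frac{\mathrm{d}\omega}{\omega^{1+\alpha}}
\geq\int_0^\infty\Phi(S(x))\frac{\mathrm{d}x}{x^{1+\alpha}},
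\end{equation}
where $\Phi$ is the non-negative function on $\mathbb{R}$ given by
\[
\Phi(t)=\int_0^t\frac{\theta(1-\theta^2)\,\xi}{\theta^2+(1-\theta^2)(1-\xi)^2}\dd\xi.
\]
\end{lemma}

\begin{proof}
Let $\psi=\pi\alpha/2$ and
\[
\nu=1-\theta e^{-j\psi}=je^{-j\psi}\sin\psi,\qquad F=1-\nu S=T+\theta e^{-j\psi}S.
\]
Then $\abs{F}\leq\abs{T}+\theta\abs{S}$ and $F(0)=1$. Since $S$ is real on $[0,\infty]$ and $\nu$ is not real, $F$ has no zeros there.

Assume for now that $F$ has no zeros on the positive imaginary axis either. Along each of these two rays, take the continuous branch of $\ln F$ that vanishes at the origin, and put
\[
I_1=\int_0^\infty\frac{\ln F(x)}{x^{1+\alpha}}\dd x,\qquad
I_2=\int_0^\infty\frac{\ln F(j\omega)}{\omega^{1+\alpha}}\dd\omega.
\]
Integrate $s^{-\alpha}F'(s)/F(s)$ anticlockwise around the first quadrant. The small and large arcs contribute nothing in the limit, because $F'/F$ is bounded near 0 and is $O(\abs{s}^{-2})$ at infinity. Integration by parts along the rays and the residue theorem give
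\[
\alpha I_1-\alpha e^{-j\psi}I_2=2\pi j\sum_zz^{-\alpha},
\]
where $z$ runs over the zeros of $F$ in the open quadrant, with multiplicity. Therefore
\[
\re I_2=\re\left(e^{j\psi}I_1\right)+\frac{2\pi}{\alpha}\sum_z\abs{z}^{-\alpha}\sin(\psi-\alpha\arg z)\geq\re\left(e^{j\psi}I_1\right).
\]
The left-hand side of \eqref{eq:bode} is at least $\re I_2$. For real $t$,
\[
\frac{\mathrm{d}}{\mathrm{d}t}\re\left(e^{j\psi}\ln(1-\nu t)\right)
=\sin\psi\,\im\frac{1}{1-\nu t}
=\frac{t\sin^2\psi\cos\psi}{\abs{1-\nu t}^2}=\Phi'(t).
\]
So $\re(e^{j\psi}I_1)$ equals the right-hand side of \eqref{eq:bode}, as required.

In general, apply this argument to $T(s/(1+\sigma s))$ with $\sigma>0$. The substitution maps $\Cp$ into itself, and sends nonzero imaginary $s$ to points $z$ with $\re(1/z)=\sigma$. The extra assumption therefore holds for all but finitely many $\sigma$. Since $\abs{s/(1+\sigma s)}\leq\abs{s}$, $\abs{T}+\theta\abs{S}\geq\theta$, and $\Phi'$ is bounded, both integrands in \eqref{eq:bode} are bounded in modulus by a constant times $\min\{1,\abs{s}\}\abs{s}^{-1-\alpha}$, uniformly in $\sigma$. Letting $\sigma\to0$ completes the proof by dominated convergence.
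\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
The functions $S_k$ are the diagonal entries of $\Sigma_n$, so $\norm{S_k}_\infty\leq\Gamma$. For $\omega\leq1/(2\kappa)$ we have $\abs{q_k(j\omega)}\geq1/2$, and hence $\abs{S_k(j\omega)}\leq2D_k\omega^m$. In particular $T_k(0)=1$. Combining the two bounds shows that for all $\omega\geq0$,
\begin{equation}\label{eq:M}
\sum_{k=1}^n\abs{S_k(j\omega)}\leq M\omega^m,\qquad\text{where}\quad M=\sum_{k=1}^n\left(2D_k+(2\kappa)^m\Gamma\right).
\end{equation}

By the Poisson integral formula and \eqref{eq:bw}, for $x>0$,
\[
\abs{T_k(x)}\leq\eta+(1+\Gamma)\frac{2\wb}{\pi x}.
\]
Thus $S_k(x)\geq(1-\eta)/2$ for all $x\geq x_0=4(1+\Gamma)\wb/(\pi(1-\eta))$. The function $\Phi$ is non-negative on $\mathbb{R}$ and strictly increasing on $[0,\infty)$. So for every $k$, the right-hand side of \eqref{eq:bode} is at least
\[
a_1=\frac{\Phi((1-\eta)/2)}{\alpha x_0^\alpha}>0.
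\]
Multiply \eqref{eq:bode} for the $k$th loop by $k/n$ and sum over $k$. Lemma~\ref{lem:avg} and \eqref{eq:M} then give
\[
\frac{a_1n}{2}\leq K_\Gamma\int_0^\infty\frac{\ln(1+M\omega^m)}{\omega^{1+\alpha}}\dd\omega
=K_\Gamma M^{\alpha/m}\int_0^\infty\frac{\ln(1+\omega^m)}{\omega^{1+\alpha}}\dd\omega.
\]
The last integral is finite because $0<\alpha<m$. Hence $M/n$ is at least a positive constant times $n^{m/\alpha-1}$. Since $M/n$ is at most a constant times $1+\frac1n\sum_kD_k$, the theorem follows.
\end{proof}

\begin{remark}
By Theorems~\ref{thm:upper} and~\ref{thm:lower}, the infimum of $\norm{\Pi_n}_{\infty,r}$ over admissible designs with $\norm{\Sigma_n}_{\infty,r}\leq\Gamma$ has order exactly $n^\beta$ as $n\to\infty$. For double integrators this is $n^2$ when $\Gamma=2$, and $n^3$ when $\Gamma=\sqrt2$. Since $\beta>0$, identical vehicles using one fixed admissible control law can never keep $\Sigma_n$ bounded. This holds even for $m=1$, where the head-to-tail gain can be bounded without any heterogeneity.
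\end{remark}

\subsection{Control laws of fixed order}\label{sec:fixed}

As $\Gamma\to\infty$, the exponent $\beta$ decreases to $m-1$. We now show that this limit is the optimal exponent for the original criterion of \cite{Pat24}, and find the dependence on $\varepsilon$ too. The control laws have a simple parametrisation, a direction suggested in \cite[Remark 2]{Pat24}. The lower bound adapts the integral argument of Middleton and Braslavsky \cite{MB10}, and the main contribution here is the design that attains it.

\begin{theorem}\label{thm:fixed}
Let $m\geq2$. There are constants $K_1,a_2>0$, depending only on $m$, $\kappa$, $\wb$ and $\eta$, such that the following hold for every $0<\varepsilon\leq1$.
\begin{enumerate}
\item[(i)] There are stable control laws $c_1,c_2,\ldots$ of order $m$ which, for every choice of $p_1,p_2,\ldots\in\Pl$, are admissible and satisfy
\[
\norm{\prod_{k=i}^nT_k}_\infty\leq1+\varepsilon\quad\text{and}\quad D_n\leq K_1(n/\varepsilon)^{m-1}\qquad(1\leq i\leq n).
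\]
\item[(ii)] If $p_1,\ldots,p_n\in\Pl$, each $c_k$ is admissible for $p_k$, and $\norm{T_1\cdots T_n}_\infty\leq1+\varepsilon$, then
\[
\frac1n\sum_{k=1}^nD_k\geq a_2(n/\varepsilon)^{m-1}-1.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Part I: The design.} The function $\phi(z)=z^m(z+m+1)/(z+1)^m$ satisfies $\abs{\phi(z)}\leq(m+1)\abs{z}$ on $\Cp$, and $\phi(z)=z+1+O(1/z)$ at infinity. So there is a $Z\geq1$, depending only on $m$, such that
\begin{equation}\label{eq:phi}
\re\phi(z)\geq0\quad\text{and}\quad\abs{\phi(z)}\geq\abs{z}/2\qquad(z\in\Cp,\ \abs{z}\geq Z).
\end{equation}
Assume \eqref{eq:scale} with $\delta=\eta/(8(m+1)Z)$, and set
\[
c_k=\frac{(s+\sigma_k)^m}{(s+(m+1)\sigma_k)(1+\delta s)^{m-1}},\qquad\sigma_k=\frac{\delta\varepsilon}{k}.
\]
Then $T_k=\tilde q_k/(\tilde q_k+\phi_k)$, where $\phi_k=\sigma_k\phi(s/\sigma_k)$ and $\tilde q_k=q_k/(1+\delta s)^{m-1}$. Fix $s\in\Cp$ with $\rho=\abs{s}>0$. By \eqref{eq:class}, $\abs{\tilde q_k-1}\leq m\delta\rho$ and $\abs{\tilde q_k}\leq\sqrt2$.

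If $\rho\geq Z\sigma_k$, then \eqref{eq:phi} gives $\re\phi_k\geq0$ and $\abs{\phi_k}\geq\rho/2$. Hence
\[
\abs{\tilde q_k+\phi_k}^2-\abs{\tilde q_k}^2\geq\abs{\phi_k}^2-2m\delta\rho\abs{\phi_k}\geq\tfrac12\abs{\phi_k}^2\geq\rho^2/8.
\]
So $\abs{T_k}\leq\min\{1,4/\rho\}$. As $1/\delta\geq Z\sigma_k$ and $4\delta\leq\eta$, this includes \eqref{eq:bw}.

There are fewer than $Z\delta\varepsilon/\rho$ remaining indices. If there are any, then $\rho<Z\delta$, so $\abs{\tilde q_k}\geq1/2$ and $\abs{\phi_k/\tilde q_k}\leq2(m+1)\rho$. The sum of $\abs{\phi_k/\tilde q_k}$ over these indices is therefore at most $\varepsilon/2$. It follows that
\[
\abs{T_i\cdots T_n}\leq(1-\varepsilon/2)^{-1}\leq1+\varepsilon.
\]
For $\rho\leq1$ we now have $\abs{p_kS_k}=\abs{T_k/c_k}\leq2^m(m+1)\sigma_k^{1-m}$, and for $\rho\geq1$ we have $\abs{p_kS_k}\leq6$. Since $c_k\in\RH$, these bounds prove internal stability and complete (i).

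\textit{Part II: The lower bound.} Let $G=T_1\cdots T_n$ and $\bar D=\frac1n\sum_kD_k$. As before, $\abs{S_k(j\omega)}\leq2D_k\omega^m$ for $\omega\leq1/(2\kappa)$. So $\ln\abs{G(j\omega)}\leq2n\bar D\omega^m$ on this range, and $G(0)=1$ and $G'(0)=0$. For any $G\in\RH$ with the last two properties, the complementary sensitivity integral \cite{Mid91} gives
\[
\int_0^\infty\ln\abs{G(j\omega)}\frac{\mathrm{d}\omega}{\omega^2}\geq0.
\]
By \eqref{eq:bw}, the frequencies above $\wb$ contribute at most $-nb$, where $b=\ln(1/\eta)/\wb$. Since $\ln\abs{G}\leq\varepsilon$ everywhere, for any $0<\omega_0\leq1/(2\kappa)$,
\[
nb\leq\int_0^\infty\max\{0,\ln\abs{G(j\omega)}\}\frac{\mathrm{d}\omega}{\omega^2}\leq2n\bar D\omega_0^{m-1}+\frac{\varepsilon}{\omega_0}.
\]
If $n/\varepsilon\geq4\kappa/b$, we may take $\omega_0=2\varepsilon/(nb)$, which gives
\[
\bar D\geq\frac b4\left(\frac{nb}{2\varepsilon}\right)^{m-1}.
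\]
Otherwise (ii) holds trivially, provided that $a_2\leq(b/(4\kappa))^{m-1}$.
\end{proof}

\begin{remark}
Both designs require each vehicle to know its index, but not the length of the platoon or its own $q_k$. Unlike Theorem~\ref{thm:fixed}, Theorem~\ref{thm:upper} gives no uniform bound on the order of the control laws. We have not optimised the constants in either result.
\end{remark}

\section{Conclusions}

For vehicles in the class $\Pl$, heterogeneous predecessor following can hold the norm of the whole sensitivity function of a platoon arbitrarily close to 1, at every length and under a common bandwidth limit. The cost is paid in load disturbance rejection. For linear time-invariant designs with sensitivity bound $\Gamma$, the best possible load disturbance gain has order $n^\beta$, where $\beta=m\pi/(2\arccos(1/\Gamma))-1$. When $m\geq2$ and only the head-to-tail gain is constrained, the optimal exponent for the individual loops is $m-1$, and control laws of order $m$ attain it.

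\begin{thebibliography}{99}

\bibitem{SPH04}
P.~Seiler, A.~Pant, and K.~Hedrick, ``Disturbance propagation in vehicle strings,'' \emph{IEEE Transactions on Automatic Control}, vol.~49, no.~10, pp.~1835--1842, 2004.

\bibitem{KD04}
M.~E. Khatir and E.~J. Davison, ``Decentralized control of a large platoon of vehicles using non-identical controllers,'' in \emph{Proceedings of the American Control Conference}, 2004.

\bibitem{QLW26}
M.~Qiu, D.~Liu, H.~Wang, W.~Yu, and S.~Baldi, ``A cooperative implementation of mesh stability in vehicular platoons,'' arXiv:2607.28953.

\bibitem{BMH09}
P.~Barooah, P.~G. Mehta, and J.~P. Hespanha, ``Mistuning-based control design to improve closed-loop stability margin of vehicular platoons,'' \emph{IEEE Transactions on Automatic Control}, vol.~54, no.~9, pp.~2100--2113, 2009.

\bibitem{MB10}
R.~H. Middleton and J.~H. Braslavsky, ``String instability in classes of linear time invariant formation control with limited communication range,'' \emph{IEEE Transactions on Automatic Control}, vol.~55, no.~7, pp.~1519--1530, 2010.

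\bibitem{FS18}
A.~Farnam and A.~Sarlette, ``Towards a comprehensive impossibility result for string stability,'' arXiv:1804.04858, 2018.

\bibitem{PY18}
R.~Pates and K.~Yamamoto, ``Sensitivity function trade-offs for networks with a string topology,'' arXiv:1809.07230, 2018.

\bibitem{Pat24}
R.~Pates, ``Exploiting heterogeneity in the decentralised control of platoons,'' arXiv:2406.07271, 2024.

\bibitem{Bod45}
H.~W. Bode, \emph{Network Analysis and Feedback Amplifier Design}. Van Nostrand, 1945.

\bibitem{Dun08}
N.~Dungey, ``Subordinated discrete semigroups of operators,'' arXiv:0801.4557, 2008.

\bibitem{GT15}
A.~Gomilko and Y.~Tomilov, ``On discrete subordination of power bounded and Ritt operators,'' arXiv:1504.00563, 2015.

\bibitem{Mid91}
R.~H. Middleton, ``Trade-offs in linear control system design,'' \emph{Automatica}, vol.~27, no.~2, pp.~281--292, 1991.

\end{thebibliography}

\end{document}
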